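# Model-free evidence for interactions under a known covariate distribution: the exact rate for two-level factors with normal errors, and a sequential selection procedure

Claude

*Autonomous unpublished manuscript*

**Abstract** Criteria for selecting interactions, such as the extended BIC, are justified under a regression model that is seldom known to hold. In experimental crosses and randomized experiments, what is known is the distribution of the covariates. We ask how much evidence for an interaction this knowledge alone can support. For any known covariate distribution with a density relative to a product measure, we construct tests of the hypothesis that no individual has a given interaction. They are valid in finite samples, although responses may be unbounded, heterogeneous and dependent. For balanced two-level factors and alternatives with normal errors, we determine the best rate at which any such test can gain evidence, for every effect size and interaction order. The optimal statistic and the least favourable null distribution are explicit. For weak effects and normal errors, we obtain the rate to first order for every design with a positive density. A sequential procedure built on these tests controls false discoveries in finite samples. In interactive linear models with independent bounded covariates, normal errors and a consistent pilot fit, it attains the sharp thresholds for selecting the interactions, under stated growth conditions.

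**Keywords** High-dimensional data · Interactive model · EBIC · E-value · Complete mixability · Selection consistency

## 1 Introduction

Many studies with high-dimensional data are carried out to find covariates that act jointly. The search for interacting quantitative trait loci (QTL) is a standard example. The usual working model is

$$y_i=f(x_i)+\epsilon_i,\qquad f(x)=\beta_0+\sum_{j=1}^p\beta_jx_j+\sum_{j<k}\theta_{jk}x_jx_k,\tag{1}$$

with independent normal errors. Since there are about $p^2/2$ candidate pairs, a selected pair needs very strong evidence. Calculations of such evidence are sensitive to the model.

He and Chen (2016) adapted the extended BIC (EBIC) of Chen and Chen (2008) to model (1) and combined it with a sequential search. Unlike Bien et al. (2013) or Hao and Zhang (2014), they require no hierarchy among the effects. Their recommended penalty, about $4\ln p$ for each interaction, is meant to give the highest positive discovery rate (PDR) compatible with a controlled false discovery rate (FDR). Their guarantees are asymptotic and depend on (1). A single main effect that varies between individuals is enough to make the criterion prefer a false interaction; see Sect. 4.1. In their application, a cross of inbred mice, the response model is uncertain, while the distribution of the genotypes is supplied by the genetic map. This suggests two questions. Can an interaction be established from the covariate distribution alone? If so, exactly how many observations does that take?

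For the relevance of a single covariate, the first question is answered by the model-X methods of Candès et al. (2018), and by the sequential versions of Shaer et al. (2023) and Grünwald et al. (2024). These test conditional independence. Absence of interaction is a different hypothesis, because both covariates may have large effects. Duan et al. (2022) and Gao and Sun (2026) control the FDR for interactions asymptotically. Chen et al. (2024) propose a knockoff-based estimate of it and assess the estimate by simulation.

The same difficulty is familiar in factorial experiments. Absence of interaction does not determine the unobserved responses, so Fisher's randomization test does not apply directly. Studentized versions are valid asymptotically (Wu and Ding 2021). Finite-sample validity has been obtained under exchangeability or symmetry assumptions; see Lei and Bickel (2021), Dobler et al. (2026) and Halkiewicz (2026).

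For the second question, general theory describes the optimal evidence through an information projection onto the null hypothesis (Larsson et al. 2025). The projection has to be found separately in each problem. Here it involves complete mixability, that is, the existence of variables with a given common distribution and a constant sum. We use the theorem of Wang and Wang (2011) on monotone densities, and adapt a decomposition that Puccetti et al. (2019) devised for the Cauchy distribution. The asymmetric truncation underlying our tests appears in their work and goes back to the dual bounds of Embrechts and Puccetti (2006).

This article answers the first question for any known covariate distribution having a density relative to a product measure (Theorem 1). Our main result, Theorem 2, answers the second for balanced two-level factors and alternatives with normal errors. Establishing an interaction of order $d$ and standardized size $\mu$ at level $\alpha\to0$ takes $(1+o(1))\ln(1/\alpha)/D_d(\mu)$ observations, where $D_d$ is an explicit integral. This rate agrees with the normal-theory rate $\mu^2/2$ for weak effects, but it never exceeds $-\ln(1-2^{-d})$. Theorem 3 extends the agreement for weak effects to every design with a positive density. Theorem 4 gives finite-sample error control for selection. It also shows that, with independent bounded covariates, normal errors and a consistent pilot fit, this control does not raise the selection thresholds in model (1) when $\ln p=o(n)$.

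Section 2 presents the criterion and its optimality, Sect. 3 the sequential procedure, and Sect. 4 three examples. The proofs are in the appendix.

## 2 A model-free criterion for interactions and its optimality

Let $X_1,\dots,X_n$ be independent with a known law $P$ on $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_p\subset\mathbb R^p$. Suppose that $P$ has a density $q$ relative to a product probability measure $\pi$. The responses are

$$Y_i=F_i(X_i),\qquad i=1,\dots,n,\tag{2}$$

where the measurable random functions $(F_1,\dots,F_n)$ are independent of $(X_1,\dots,X_n)$. Nothing else is assumed about them. Model (1) is the case $F_i=f+\epsilon_i$. We write $\|\cdot\|_a$ for the norm of $L^a(P)$.

Fix a set $T$ of $d\ge2$ covariates, and put

$$m=2^d,\qquad r=m-1,\qquad \chi_T(x)=\prod_{j\in T}x_j .$$

For $x,x'\in\mathcal X$ and $S\subset T$, let $x^S$ be $x$ with its coordinates in $S$ replaced by those of $x'$. Define

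$$\Delta_Tg(x,x')=\sum_{S\subset T}(-1)^{|S|}g(x^S),\qquad V_T=\{g:\Delta_Tg=0\ \ \pi\otimes\pi\text{-a.e.}\}.$$

Up to null sets, $V_T$ consists of sums of functions that each omit some covariate in $T$. This is the usual definition of no interaction (Friedman and Popescu 2008). The null hypothesis is

$$H_T:\quad F_i\in V_T\ \text{ for all } i,\text{ almost surely}.$$

A test has level $\alpha$ if its rejection probability is at most $\alpha$ for every law of $(F_1,\dots,F_n)$ satisfying $H_T$.

Let $\Psi$ be the class of continuous functions $\psi$ on $\mathbb R$ that are concave, nondecreasing and at most $1/r$ on $[0,\infty)$, and satisfy

$$\psi(-rt)=-r\psi(t),\qquad t\ge0.$$

Thus $\psi(0)=0$ and $\psi\ge-1$. A *contrast* is a measurable function $c(x,x')$ that changes sign when $x_j$ and $x_j'$ are exchanged, for each $j\in T$. Put $\rho(x,x')=\min_{S\subset T}q(x^S)/q(x)$, with $0/0=0$. For $\psi\in\Psi$, a contrast $c$ and $g\in V_T$, define the *factor*

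$$e(x,y)=1+\int\rho(x,x')\,\psi\big(c(x,x')\{y-g(x)\}\big)\,\pi(dx').\tag{3}$$

Call $T$ *balanced* if its covariates are uniform on $\{-1,1\}^d$ and independent of the others. In that case we take $\pi$ uniform on these coordinates, and also allow the factors

$$e(x,y)=1+\psi\big(\pm\chi_T(x)\{y-g(x)\}\big).\tag{4}$$

**Theorem 1** *Assume (2). Let each $e_i$ be a factor whose ingredients may depend measurably on the first $i-1$ observations. Let $E_T$ be $\prod_ie_i(X_i,Y_i)$, or a fixed convex combination of such products. Then $E_T\ge0$, and $\mathbb E E_T\le1$ under $H_T$. Hence rejecting when $E_T\ge1/\alpha$ has level $\alpha$ for every $n$.*

Thus $E_T$ is an e-value. The criterion $2\ln E_T$ takes the place of the log-likelihood ratio statistic in the EBIC.

To measure the available evidence, suppose that the observations are i.i.d. from an alternative. Its *rate* $\mathcal D$ is the supremum of the $R\ge0$ for which some tests of $H_T$ with levels $e^{-nR}$ have power tending to one. All tests are allowed here, including those tailored to the alternative.

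Let $\phi$ be the standard normal density. For $\mu>0$ and $t\geq 0$, put

$$\psi_0(t)=\frac{\phi(t-\mu)-r^2\phi(rt+\mu)}{r\{\phi(t-\mu)+r\phi(rt+\mu)\}} .$$

Let $\tau,\lambda>0$ solve

$$\lambda\tau=\psi_0(\tau),\qquad \int_{-r\tau}^{\tau}\frac{u\,\phi(u-\mu)}{1+\lambda u}\,du=0.\tag{5}$$

Set $\psi^*(t)=\lambda t$ for $0\le t\le\tau$ and $\psi^*(t)=\psi_0(t)$ for $t>\tau$, and extend it by $\psi^*(-rt)=-r\psi^*(t)$. Finally, let

$$D_d(\mu)=\int\phi(u-\mu)\ln\{1+\psi^*(u)\}\,du.\tag{6}$$

**Theorem 2** *Let $T$ be balanced. Consider the alternative $Y=f_0(X)+\theta\chi_T(X)+\sigma Z$, where $f_0\in V_T$, $Z$ is standard normal and independent of $X$, and $\mu=|\theta|/\sigma>0$.*

(a) *Equations (5) have a solution, $\psi^*\in\Psi$, and $\mathcal D=D_d(\mu)$. If $R>D_d(\mu)$, the power of every sequence of tests with levels $e^{-nR}$ tends to zero.*

(b) *Suppose that the first $n_0=o(n)$ observations give $\hat g\in V_T$ with $\|\hat g-f_0\|_1\to0$ in probability. Then a statistic $E_T$ of Theorem 1, constructed without knowledge of $\theta$ or $\sigma$, attains every rate below $D_d(\mu)$.*

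(c) *$D_d(\mu)\le\min\{\mu^2/2,\ \ln(m/r)\}$. Moreover, $D_d(\mu)\sim\mu^2/2$ as $\mu\to0$, and $D_d(\mu)\to\ln(m/r)$ as $\mu\to\infty$.*

For weak effects the design can be general. Define the *score* of a contrast by

$$w_c(x)=\int\rho(x,x')c(x,x')\,\pi(dx').$$

**Theorem 3** *Suppose that $q>0$. Consider $Y=f_0(X)+\theta h(X)+\sigma Z$, with $f_0$ and $Z$ as above and $h\in L^2(P)$. Suppose that $I=\inf_{g\in V_T}\|h-g\|_2^2>0$. Then*

$$I=\sup_c\frac{\{\mathbb E\,w_c(X)h(X)\}^2}{\|w_c\|_2^2},\tag{7}$$

*where $c$ ranges over bounded contrasts with nonzero score, and*

$$\mathcal D=(1+o(1))\frac{\theta^2I}{2\sigma^2}\quad\text{as }\theta\to0.$$

*Factors of the form (3) attain this rate to first order.*

We close the section with some remarks.

The upper bound in Theorem 3 uses a null model with a common regression function and $N(0,\sigma^2)$ errors. For weak effects, therefore, assuming such a model gains nothing to first order.

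Strong effects behave differently. The log-likelihood ratio in the EBIC grows at the rate $\frac12\ln(1+\mu^2)$, which is unbounded in $\mu$. For a balanced pair, $D_2(\mu)\le\ln(4/3)$. Reaching the level $p^{-2}$, which corresponds to the penalty $4\ln p$, thus takes asymptotically at least $6.95\ln p$ observations, however small the noise. The reason is that any response function can be made additive by changing it in one of the four cells. The fraction $3/4$ is also that of the inequality of Clauser et al. (1969), and (6) is an analogue of the statistical strength of a Bell experiment (van Dam et al. 2005).

The hypothesis $H_T$ concerns individuals and the chosen scale of the response. Rejection means that some individual has the interaction on that scale. The hypothesis of zero average interaction would run into the impossibility theorem of Bahadur and Savage (1956).

A main-effect coefficient cannot be treated in the same way. With $p$ independent uniform signs as covariates, the coefficient of $x_j$ in the multilinear expansion of $F_i$ can be made zero by changing $F_i$ at one point of the cube. Any level-$\alpha$ test of that coefficient therefore has power at most $\alpha+n2^{-p}$.

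## 3 A sequential procedure for the selection of interactions

We now consider the $N=p(p-1)/2$ pairs, so that $r=3$. Let $L=\ln N$ and

$$\bar\psi(u)=\max\{-\tfrac12,\min(u,\tfrac16)\},\qquad\Lambda=\{\pm e^{-l/L}:l=0,1,\dots,\lceil L^3\rceil\}.$$

Then $\bar\psi\in\Psi$. Choose a contrast $c_T$ for each pair, and denote its score by $w_T$. For independent standardized covariates we take $\pi=P$ and $c_T=(x_j-x_j')(x_k-x_k')$, which gives $w_T=x_jx_k$.

**Initialization:** Fit a function $\hat f$ of the form (1) to the first $n_0$ observations, by any method. Let $g_T$ be $\hat f$ with its term in $\chi_T$ deleted. Set $E_{T,\lambda}=1$ for all pairs $T$ and all $\lambda\in\Lambda$.

**Iteration:** For $i=n_0+1,\dots,n$, multiply $E_{T,\lambda}$ by the factor (3) at $(X_i,Y_i)$, with ingredients $\bar\psi$, $\lambda c_T$ and $g_T$.

**Output:** Let $E_T$ be the average of $E_{T,\lambda}$ over $\Lambda$. Report one of two sets.

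- $\hat s_1=\{T:E_T\ge N/\alpha\}$.
- $\hat s_2$, the $k$ pairs with the largest $E_T$, where $k$ is the largest integer such that at least $k$ pairs have $E_T\ge N/(\alpha k)$. If there is no such integer, $\hat s_2$ is empty.

The first rule compares $2\ln E_T$ with about $4\ln p$, as the EBIC does. The second is the rule of Wang and Ramdas (2022).

In model (1), let $s_{0\mathrm I}$ be the set of pairs with $\theta_T\ne0$, and let $s=|s_{0\mathrm I}|$. The PDR of $\hat s$ is $|\hat s\cap s_{0\mathrm I}|/s$. The FDR is the expected proportion of selected pairs for which $H_T$ is true. The statements about power use the following conditions, in which $K$ is a constant and $n\to\infty$.

(i) Model (1) holds. The errors are i.i.d. from a fixed law with mean zero, variance $\sigma^2>0$ and a finite third absolute moment.

(ii) $n\le p$, $\ln p=o(n)$, $1\le s\le p$ and $\max_T|\theta_T|\le p^K$. Also $\alpha\to0$ and $\ln(1/\alpha)=o(\ln p)$.

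(iii) For every pair, $\|w_T\|_2=1$, $\|\chi_T\|_6\le K$, $\mathbb E\int\rho\,c_T^6\,\pi(dx')\le K$ and $I_T:=(\mathbb E\,w_T\chi_T)^2\ge1/K$.

(iv) $n_0=o(n)$, and $\|\hat f-f\|_6\to0$ in probability.

**Theorem 4** (a) *Under (2) alone, for every $n$, the probability that $\hat s_1$ contains a pair for which $H_T$ is true is at most $\alpha$. The FDR of $\hat s_2$ is at most $\alpha$.*

(b) *Assume (i)–(iv), fix $\varepsilon\in(0,1)$, and put*

$$S_n=\min_{T\in s_{0\mathrm I}}\frac{\sqrt{nI_T}\,|\theta_T|}{\sigma},\qquad B_1=\sqrt{2\ln N}+\sqrt{2\ln s},\qquad B_2=\sqrt{2\ln(N/s)}.$$

*If $S_n\ge(1+\varepsilon)B_1$, then $\Pr(\hat s_1=s_{0\mathrm I})\to1$. If $S_n\ge(1+\varepsilon)B_2$, the PDR of $\hat s_2$ tends to one in probability.*

(c) *Assume (ii). Let the covariates be independent, standardized and uniformly bounded, and let the errors be i.i.d. $N(0,\sigma^2)$. Let $f=\theta\sum_{T\in s_{0\mathrm I}}\chi_T$, where $\theta>0$ and $s_{0\mathrm I}$ is uniform among the sets of $s$ pairs. If $\sqrt n\,\theta/\sigma\le(1-\varepsilon)B_1$, every procedure has $\Pr(\hat s=s_{0\mathrm I})\to0$. If $\sqrt n\,\theta/\sigma\le(1-\varepsilon)B_2$, no procedure has both PDR $\to1$ and FDR $\to0$.*

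For independent standardized covariates with bounded sixth moments, (iii) holds with $I_T=1$. Parts (b) and (c) therefore match in the setting of (c), although the procedures in (c) may use the true form of the model and need not control any error rate. The constants are those of the Gaussian sequence model (Butucea et al. 2018). We do not claim that they are sharp for dependent covariates.

Condition (iv) asks only for consistent prediction. Suppose that the covariates are bounded, the errors are normal, and the eigenvalues of the population Gram matrix of the features are bounded below. If there are $p_0$ nonzero coefficients and $p_0^2\ln p=o(n_0)$, the Lasso has $\ell_1$ error $o_P(1)$ (Bühlmann and van de Geer 2011, Chap. 6), which implies (iv). Such an $n_0=o(n)$ exists under the growth conditions in Theorem 2 of He and Chen (2016).

That theorem covers main effects and fixed designs, which ours does not. It requires effects larger than $n^{-1/6}$ and a comparison of true and spurious correlations at each step. Theorem 4 requires effects of order $\sqrt{\ln p/n}$, and its error control survives the failure of the model or of the pilot fit.

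## 4 Examples

The examples are analytical; no simulations are reported.

### 4.1 A main effect that varies between individuals

Let the covariates and the slopes $\eta_i$ be independent standard normal variables, and let $Y_i=\eta_iX_{i1}$. Every $H_T$ is true, and the regression function is zero. Suppose that $n\le p$ and $\ln p=o(\sqrt n)$, and that no intercept is fitted.

Given the slopes and the first covariate, the sums $\sum_iY_iX_{i1}X_{ik}$, $k\ge2$, are independent centred normal variables with variance $(3+o_P(1))n$. The squared norms of the response and of these features are uniformly $(1+o_P(1))n$. The best such feature therefore lowers $n\ln(\text{residual sum of squares})$ by $(6+o_P(1))\ln p$. The recommended penalty is at most $4\ln p$, so the EBIC prefers a false interaction to the empty model with probability tending to one. Inflation of this kind is well known in genetics (Voorman et al. 2011). By Theorem 4(a), $\hat s_1$ is empty with probability at least $1-\alpha$.

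### 4.2 Linked markers

Under Haldane's model, the genotypes in an $F_2$ cross form a Markov chain on three states. Suppose that the recombination fractions are bounded away from zero, and take $\pi$ uniform. Let $w$ be the normalized residual of $\chi_T$ after projection onto $V_T$, and set

$$c_T(x,x')=\frac{\Delta_T(wq)(x,x')}{\min_Sq(x^S)}.$$

Orthogonality to $V_T$ makes the $\pi$-average of $wq$ over either coordinate in $T$ vanish. Hence the score of $c_T$ is $w$, and $I_T$ is the maximum in (7) for $h=\chi_T$. The projection is computed on a $3\times3$ table, conditionally on the other markers. The cell probabilities of this table are bounded below, so (iii) holds.

### 4.3 Untyped loci

Imperfectly tagged additive QTL can produce apparent interactions between unlinked markers (Hemani et al. 2021). Suppose that the chromosomes are independent, and that the trait is independent noise plus a sum of arbitrary functions of single chromosomes, including their untyped loci. The complete genotype of a chromosome can be represented as a function of its markers and an independent uniform variable. Then (2) holds, and $H_T$ is true for every pair of markers on different chromosomes. Theorem 4(a) controls the selection of these pairs, whatever the hidden effects are.

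## Appendix: Proofs

### A.1 Proof of Theorem 1

We first show that, for $\psi\in\Psi$,

$$u_1+\dots+u_m=0\quad\Longrightarrow\quad\psi(u_1)+\dots+\psi(u_m)\le0.\tag{8}$$

Let the positive terms have total $rt$. There are at most $r$ of them, so by concavity they contribute at most $r\psi(t)$. Write the negative terms as $-rt_a$, where $\sum_at_a=t$. Since $\psi$ is subadditive on $[0,\infty)$, they contribute $-r\sum_a\psi(t_a)\le-r\psi(t)$. This proves (8).

The factors are nonnegative because $\psi\ge-1$ and $0\le\rho\le1$. Fix $F\in V_T$, and put $\underline q(x,x')=\min_Sq(x^S)$. Both $\underline q$ and $\pi\otimes\pi$ are invariant under exchanges of coordinates in $T$. Averaging over the $m$ exchanges gives, for (3),

$$\mathbb E\,e(X,F(X))-1=\frac1m\iint\underline q\,\sum_{S\subset T}\psi\big((-1)^{|S|}c(x,x')(F-g)(x^S)\big)\,d\pi\,d\pi.$$

The arguments of $\psi$ sum to $c\,\Delta_T(F-g)=0$ almost everywhere, so the right side is nonpositive. For (4), condition on the covariates outside $T$ and apply (8) to the $m$ sign patterns. Now condition on $(F_1,\dots,F_n)$ and take successive expectations over $X_n,\dots,X_1$. Markov's inequality gives the level. □

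We shall also use the two halves of Stein's lemma. Let $A$ be the law of one observation under an alternative, and let $e$ be a factor with $\mathbb E_A|\ln e|<\infty$. Let $Q$ be the law of $(X,F(X))$ for a random $F\in V_T$ independent of $X$. Then

$$\mathbb E_A\ln e\le\mathcal D\le \mathrm{KL}(A\|Q).\tag{9}$$

The first inequality follows from Theorem 1 and the law of large numbers. For the second, let $R>R'>\mathrm{KL}(A\|Q)$. A test of level $e^{-nR}$ has power at most

$$A^n\big(dA^n/dQ^n>e^{nR'}\big)+e^{-n(R-R')}\to0.\tag{10}$$

### A.2 Proof of Theorem 2

Call a finite measure *mixable* if it is a nonnegative multiple of the common law of $m$ random variables whose sum is zero. We use three facts.

- **(M1)** The measure $\delta_{-rt}+r\delta_t$ is mixable. To see this, permute $(-rt,t,\dots,t)$ at random.
- **(M2)** Sums and integrals of mixable measures, with finite total mass, are mixable (Puccetti et al. 2019, Lemma 4.3).
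- **(M3)** A measure on $[-rt,t]$ with first moment zero is mixable if it consists of a nondecreasing density and possibly an atom at $t$ (Wang and Wang 2011; Puccetti et al. 2019, Lemma 4.4, after reflection).

The main task is to show that

$$Q^*(du)=\frac{\phi(u-\mu)}{1+\psi^*(u)}\,du$$

is a mixable probability measure.

**Step 1: solving (5).** We have

$$\psi_0=\frac1r-\frac{m}{r(1+e^{z})},\qquad z(t)=\frac{r^2-1}{2}t^2+m\mu t-\ln r .$$

Thus $\psi_0$ increases from a negative value to $1/r$. Its second derivative has the sign of $z''-(z')^2\tanh(z/2)$. Where $\psi_0\ge0$ we have $z\ge\ln r$, so $\tanh(z/2)\ge1/2$ and

$$(z')^2\ge2z''(z+\ln r)\ge4z''\ln r.$$

Hence $\psi_0$ is concave there.

Substitute $\lambda=\psi_0(\tau)/\tau$ in the integral in (5), and regard it as a continuous function of $\tau$. At the zero of $\psi_0$ it equals

$$\int_0^\tau t\{\phi(t-\mu)-r^2\phi(rt+\mu)\}\,dt<0.$$

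As $\tau\to\infty$, the part over $[-r\tau/2,\tau]$ tends to $\mu$ by dominated convergence. The rest is at most

$$r\tau\,\phi(r\tau/2)\,\lambda^{-1}\ln\frac1{1-r\psi_0(\tau)}=O\{\tau^4\phi(r\tau/2)\}$$

in absolute value. A solution with $\lambda>0$ therefore exists. We fix one, and note that $r\lambda\tau<1$.

**Step 2: the shape of the central density.** For $u>-1/\lambda$, put

$$k(u)=\frac{\phi(u-\mu)}{1+\lambda u},\qquad\ell=\ln k,\qquad\gamma(u)=\frac1{u+1/\lambda}.$$

Then

$$\ell'=\mu+1/\lambda-\gamma-1/\gamma,\qquad\ell''=\gamma^2-1,\tag{11}$$

so $\ell'$ is strictly concave. Also

$$\ell(t)-\ell(-t)=2\mu t-2\operatorname{artanh}(\lambda t).\tag{12}$$

If $\mu\le\lambda$, this is negative for $t>0$, contradicting (5). Hence $\ell'(0)=\mu-\lambda>0$. It follows that $\ell'$ has two zeros $-v<0<v_+$, and is positive exactly between them.

On $[0,\tau]$ define

$$G(t)=k(t)-r^2k(-rt),\qquad M(t)=\int_0^tuG(u)\,du=\int_{-rt}^tuk(u)\,du.$$

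The function $G$ has the sign of $\psi_0(t)-\lambda t$. It also has the sign of

$$J(t)=\ell(t)-\ell(-rt)-2\ln r.$$

By (5), $G(\tau)=M(\tau)=0$. Since $G(0)<0$, the function $G$ is positive somewhere. Moreover, $J'$ is strictly concave and $J'(0)>0$. Consequently there is $t_1\in(0,\tau)$ such that

$$G<0\text{ on }[0,t_1),\quad G>0\text{ on }(t_1,\tau),\quad J'>0\text{ on }[0,t_1],\quad M<0\text{ on }(0,\tau).\tag{13}$$

In particular $\psi_0'(\tau)\le\lambda$. With Step 1, this proves $\psi^*\in\Psi$.

For $t>\tau$, the definition of $\psi_0$ makes the density of $Q^*$ at $t$ equal to $r^2$ times its density at $-rt$. The part of $Q^*$ outside $[-r\tau,\tau]$ is therefore a mixture of the measures (M1) with finite mass, and $\psi^*$ integrates to zero against it. By (5), $\psi^*$ also integrates to zero against the central part. Hence

$$Q^*(\mathbb R)=\int(1+\psi^*)\,dQ^*=1.$$

It remains to show that the density $k$ on $[-r\tau,\tau]$ is mixable. This density may fall, rise and fall again, so (M3) does not apply.

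**Step 3: estimates at the left end.** Suppose in this step that $v<r\tau$. Since $J(\tau)=0$, and $\ell'$ lies below its tangent at $-v$,

$$2\ln r\le\int_{-v}^\tau\ell'(u)\,du\le\tfrac12\ell''(-v)(\tau+v)^2 .$$

Thus $\ell''(-v)(\tau+v)^2>4$. If $v\le\tau$, then (11) and $1/\lambda>r\tau$ give $\ell''(-v)<1/(4\tau^2)$, a contradiction. Therefore

$$v>\tau,\qquad v^2\ell''(-v)>1.\tag{14}$$

For $t\in(v/r,\tau]$, put $\kappa=-\ell'(-rt)>0$ and $\omega=\ell''(-rt)^{1/2}>1/v$. Then

$$\ell'(t)\le\omega,\qquad\ell''(t)\le\omega^2,\qquad\frac{\ell''(t)}{\ell'(t)}\le\omega\ \text{ if }\ell'(t)>0.\tag{15}$$

For the first inequality, let $\gamma=\gamma(-rt)>1$. By (11),

$$\ell'(t)\le\ell'(t)-\ell'(-rt)\le\gamma+1/\gamma-2\le\gamma-1\le\omega.$$

The second holds because $\ell''$ decreases. The third follows from $0=\ell'(-v)\le\ell'(t)-(t+v)\ell''(t)$.

On this interval, $G'(t)=k(t)\ell'(t)-r^3\kappa k(-rt)$. At any zero of $G'$ we have $\ell'(t)>0$, and by (15),

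$$\frac{G''(t)}{k(t)\ell'(t)}=\ell'(t)+\frac{\ell''(t)}{\ell'(t)}-r\Big(\kappa+\frac{\omega^2}{\kappa}\Big)\le2\omega-2r\omega<0.\tag{16}$$

So $G'$ has at most one zero in $(v/r,\tau]$, and it can only cross from positive to negative.

**Step 4: reduction to a unimodal density.** For $0\le t\le\tau$, let $A(t)=k(-rt)-k(-v)$ if $t>v/r$, and $A(t)=0$ otherwise. Define

$$\tilde k(t)=k(t)-r^2A(t),\qquad\tilde k(-rt)=k(-rt)-A(t),$$

and put $\tilde k=0$ outside $[-r\tau,\tau]$. If $v\ge r\tau$, nothing is removed. The removed part is a mixture of the measures (M1), and replacing $k$ by $\tilde k$ changes neither $G$ nor $M$. We verify three properties of $\tilde k$.

*Unimodality.* The function $\tilde k$ is constant on $[-r\tau,-v]$, equals $k$ on the part of $[-v,v/r]$ within its support, and equals $G+r^2k(-v)$ on $[v/r,\tau]$. Some of these intervals may be empty. If $v_+\le v/r$, then $G'<0$ on $(v/r,\tau]$. Otherwise (16) applies. In both cases, after any flat part, $\tilde k$ increases strictly up to a point $u_0\in(0,\tau]$ and decreases strictly from there to $\tau$. It is positive at both endpoints, because $\tilde k(\tau)=r^2\tilde k(-r\tau)$, and hence on the whole interval.

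*An inequality for $G$.* We claim that

$$G(t)\ge2M(t)/t^2,\qquad0<t\le\tau.\tag{17}$$

For $t\ge t_1$ this follows from (13). For $t<t_1$ it suffices to show that $G$ increases on $[0,t_1]$. If $t\le\min(t_1,v/r)$, then $\ell'(-rt)\ge0$ and $r^2k(-rt)\ge k(t)$, so $G'(t)\ge k(t)J'(t)>0$. If $G'(t)\le0$ at some $t\in(v/r,t_1]$, then by (16) $G$ decreases from there on, contradicting (13).

*The upper parts have positive first moments.* We claim that

$$C(h):=\int u\,\{\tilde k(u)-h\}_+\,du>0,\qquad0<h<\tilde k(u_0).\tag{18}$$

On $(v/r,\tau]$ we have $A'=r\kappa k(-rt)$, $A''=r^2(\kappa^2+\omega^2)k(-rt)$ and $0\le A\le k(-rt)$. By (15),

$$\begin{aligned}k\,(A/k)''&=A''-2A'\ell'+A\{(\ell')^2-\ell''\}\\&\ge k(-rt)\{(r\kappa-\omega)^2+(r^2-2)\omega^2\}>0 .\end{aligned}$$

Since $A/k$ is continuously differentiable, it is convex on $[0,\tau]$. By (14), or trivially if $v\ge r\tau$, we have $v>\tau$. So for $0\le t\le\tau$,

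$$\frac{\tilde k(t)}{\tilde k(-t)}=\frac{k(t)}{k(-t)}\Big(1-\frac{r^2A(t)}{k(t)}\Big).$$

By (12), the logarithm of this ratio is strictly concave, vanishes at zero, and has a positive derivative there. Thus, for some $t_2\in(0,\tau]$, we have $\tilde k(t)>\tilde k(-t)$ on $(0,t_2)$ and $\tilde k(t)\le\tilde k(-t)$ for $t>t_2$.

Recall that $\tilde k(-t)$ is nonincreasing in $t\ge0$. If $h\ge\tilde k(-t_2)$, write

$$C(h)=\int_0^\infty t\,[\{\tilde k(t)-h\}_+-\{\tilde k(-t)-h\}_+]\,dt.$$

The integrand vanishes beyond $t_2$. Before $t_2$ it is nonnegative, and positive wherever $\tilde k(t)>h$. If $h<\tilde k(-t_2)$, use $M(\tau)=0$ to write

$$C(h)=\int_0^\infty t\,[\min\{\tilde k(-t),h\}-\min\{\tilde k(t),h\}]\,dt .$$

This integrand vanishes before $t_2$, is nonnegative afterwards, and is positive on $(\tau,r\tau)$. This proves (18).

**Step 5: decomposition.** If $u_0=\tau$, then $\tilde k$ is mixable by (M3). Otherwise we shrink the interval while raising a floor under the density, in the manner of Puccetti et al. (2019). For $t\in(u_0,\tau)$ and $0\le h\le\tilde k(t)$, let

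$$W(t,h)=\int_{-rt}^tu\,\{\tilde k(u)-h\}_+\,du .$$

By (13) and (18),

$$W(t,0)=M(t)<0,\qquad W(t,\tilde k(t))\ge C(\tilde k(t))>0.$$

For $h<\tilde k(t)$, the set $\{\tilde k>h\}\cap[-rt,t]$ is an interval with endpoints $-a$ and $t$. Here $a=a(t,h)\in(-t,rt]$ is nonincreasing in $h$. The right derivative of $W$ in $h$ is $(a^2-t^2)/2$. Hence $W(t,\cdot)$ first increases strictly and then, possibly, is nonincreasing. It therefore has a unique zero $h(t)\in(0,\tilde k(t))$. This zero is continuous in $t$, and $a>t$ there.

Next, $\partial_tW=tB$, where

$$B=\tilde k(t)-h-r^2\{\tilde k(-rt)-h\}_+ .$$

At $h=h(t)$ we have $B\ge0$. Indeed, if $h\ge\tilde k(-rt)$, then $B>0$. Otherwise $0=W=M(t)+h(r^2-1)t^2/2$, so $B=G(t)-2M(t)/t^2\ge0$ by (17).

The function $W$ is continuously differentiable near $(t,h(t))$, unless $h(t)=\tilde k(-rt)=k(-v)$, the level of the flat part. Such exceptional points $t$ are isolated, because $B>0$ at each of them. Elsewhere, the implicit function theorem gives

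$$h'(t)=-\frac{2tB}{a^2-t^2}\le0 .$$

Let $\nu_t$ have density $\{\tilde k-h(t)\}_+$ on $[-rt,t]$. Differentiating its integral against a continuous function gives

$$\frac{d\nu_t}{dt}=r\{\tilde k(-rt)-h(t)\}_+(\delta_{-rt}+r\delta_t)+\big(B\,\delta_t-h'(t)\,\mathrm{Leb}_{[-a,t]}\big).$$

The first term is mixable by (M1). The second is a nonnegative measure with first moment $tB+h'(t)(a^2-t^2)/2=0$, so it is mixable by (M3).

As $t\uparrow\tau$, $h(t)$ decreases to some $h_0\le\tilde k(\tau)$ with $C(h_0)=0$. By (18), $h_0=0$, so $\nu_t$ tends to the measure with density $\tilde k$. As $t\downarrow u_0$, $\nu_t$ tends to a measure $\nu_{u_0}$ on $[-ru_0,u_0]$ with a nondecreasing density and first moment zero. This is mixable by (M3). Thus

$$\tilde k(u)\,du=\nu_{u_0}+\int_{u_0}^\tau\frac{d\nu_t}{dt}\,dt$$

is mixable by (M2), and so is $Q^*$.

**Step 6: conclusions.** By symmetry take $\theta>0$. Choose variables $(U_b)$, indexed by $b\in\{-1,1\}^d$, with common law $Q^*$ and sum zero. Writing $x_T$ for the coordinates of $x$ in $T$, the random function

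$$F(x)=f_0(x)+\sigma\chi_T(x)U_{x_T}$$

belongs to $V_T$. Put $U=\chi_T(X)\{Y-f_0(X)\}/\sigma$. Under this null model, $U$ is independent of $X$ and has law $Q^*$. Under the alternative, it is independent of $X$ and has law $N(\mu,1)$.

The likelihood ratio is therefore $1+\psi^*(U)$, which is itself a factor of the form (4). Its logarithm is $O(1+U^2)$. The two bounds in (9) coincide and equal $D_d(\mu)$. With (10), this proves (a).

For (b), choose a uniformly dense sequence $\psi^{(1)},\psi^{(2)},\dots$ in $\Psi$, consisting of Lipschitz functions with suprema below $1/r$. Piecewise linear functions suffice. Let

$$E_T=\sum_{l\ge1}\sum_{\pm}2^{-l-1}\prod_{i>n_0}\big[1+\psi^{(l)}\big(\pm\chi_T(X_i)\{Y_i-\hat g(X_i)\}\big)\big].$$

Let $R<D_d(\mu)$. By concavity, $\ln\{1+(1-\eta)\psi^*\}\ge(1-\eta)\ln(1+\psi^*)$. Approximating $(1-\eta)\psi^*(\cdot/\sigma)$ for small $\eta>0$, we find $l$ with

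$$\mathbb E\ln\{1+\psi^{(l)}(\sigma U)\}>R.$$

The function $\ln(1+\psi^{(l)})$ is bounded and Lipschitz. Replacing $f_0$ by $\hat g$ therefore changes the logarithm of the product by $o_P(n)$. The law of large numbers gives $\Pr(E_T\ge e^{nR})\to1$.

For (c), the bound $\mu^2/2$ follows from (9) with the null model $f_0+\sigma Z$. The bound $\ln(m/r)$ follows from $\psi^*\le1/r$. As $\mu\to\infty$, use (9) with the member of $\Psi$ equal to $\min\{t/\sigma,(1-\eta)/r\}$ for $t\ge0$, and then let $\eta\to0$. The limit as $\mu\to0$ is the case $p=d$, $h=\chi_T$ of Theorem 3. □

### A.3 Proof of Theorem 3

For a bounded contrast $c$ and $g\in L^2(P)$, averaging over exchanges as in Sect. A.1 gives

$$\mathbb E\,w_cg=\frac1m\iint\underline q\,c\,\Delta_Tg\,d\pi\,d\pi.\tag{19}$$

This vanishes if $g\in V_T$. Conversely, if it vanishes for the contrast $c=\operatorname{sign}(\Delta_Tg)$, then $g\in V_T$, because $\underline q>0$. So the orthogonal complement of the linear space of these scores is $V_T\cap L^2(P)$. This proves (7), and shows that $h$ has a projection $h_0\in V_T$. The null model $f_0+\theta h_0+\sigma Z$ in (9) gives $\mathcal D\le\theta^2I/(2\sigma^2)$.

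For the lower bound, fix a bounded contrast whose score $w$ has $\|w\|_2=1$ and $b=\mathbb E\,wh\ne0$. Use (3) with $g=f_0$, the contrast $\lambda c$ where $\lambda=\theta b/\sigma^2$, and $\psi(u)=\max\{-1/2,\min(u,1/(2r))\}$. Let $\xi=e-1$. Since

$$|\psi(u)-u|\le2ru^2\,1\{|u|>1/(2r)\},$$

dominated convergence gives $\mathbb E\xi=\lambda\theta b+o(\theta^2)$. Also $\xi/\lambda\to\sigma w(X)Z$ pointwise, and $|\xi/\lambda|\le\|c\|_\infty(|h|+\sigma|Z|)$ for $|\theta|\le1$. As $|\xi|\le1/2$, a second use of dominated convergence gives

$$\mathbb E\ln(1+\xi)=\lambda\theta b-\tfrac12\lambda^2\sigma^2+o(\theta^2)=\frac{\theta^2b^2}{2\sigma^2}+o(\theta^2).$$

By (7), $b^2$ can be taken arbitrarily close to $I$. Now apply (9). □

### A.4 Proof of Theorem 4

**Part (a).** Each $g_T$ belongs to $V_T$, so Theorem 1 applies. A union bound gives the first claim. If $\hat s_2$ has $k\ge1$ members, each satisfies $1/k\le\alpha E_T/N$. The proportion of false selections is thus at most $(\alpha/N)\sum_{T:H_T\text{ true}}E_T$, whose expectation is at most $\alpha$.

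**Part (b).** Choose $\delta_n\to0$ such that $\|\hat f-f\|_6\le\delta_n$ with probability tending to one, and condition on such a pilot sample. All bounds below are uniform in $T\in s_{0\mathrm I}$. Write

$$R=Y-g_T(X)=\epsilon+\theta_T\chi_T+g,\qquad g=f-\hat f-(\theta_T-\hat\theta_T)\chi_T\in V_T .$$

By (iii) and the Cauchy–Schwarz inequality, (19) also holds for $c_T$, so $\mathbb E\,w_Tg=0$. This gives $|\theta_T-\hat\theta_T|\le\delta_n/\sqrt{I_T}$, and hence $\|g\|_6=O(\delta_n)$.

Let $\nu^2=\mathbb E\,w_T^2R^2$ and $\zeta=|\mathbb E\,w_TR|/\nu=|\theta_T|\sqrt{I_T}/\nu$. Conditions (i) and (iii), with Hölder's inequality, give

$$\max(\sigma,|\theta_T|\sqrt{I_T})\le\nu\le\sigma+O(|\theta_T|+\delta_n),\qquad\mathbb E\int\rho\,|c_TR|^3\,\pi(dx')=O(\nu^3).$$

For a constant $C$, the function $x\mapsto x/\{1+C(x+\delta_n)\}$ is increasing. Consequently,

$$|\theta_T|\sqrt{I_T}/\sigma\ge x_n,\ \ x_n\to0\quad\Longrightarrow\quad\zeta\ge(1-o(1))x_n.\tag{20}$$

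Let $n_1=n-n_0$, $a\in[L/3,2L]$ and $b\in(0,2]$. For large $n$, the number $\sqrt{2a/n_1}/\nu$ lies in $[p^{-K-1},1]$. So $\Lambda$ contains a $\lambda$ with the sign of $\mathbb E\,w_TR$ and with

$$\gamma:=|\lambda|\nu=(1+o(1))\sqrt{2a/n_1}.$$

Write the corresponding factor as $1+\xi$. The bounds $|\bar\psi(u)|\le|u|$ and $|\bar\psi(u)-u|\le\min(6u^2,36|u|^3)$ give

$$\mathbb E\xi=\gamma\zeta+O(\gamma^3),\qquad\mathbb E\xi^2=\gamma^2+O(\gamma^3),\qquad\mathbb E|\xi|^3=O(\gamma^3).$$

Since $|\xi|\le1/2$, Taylor's formula yields

$$\ln\mathbb E(1+\xi)^{-b}\le-b\gamma\zeta+\tfrac12b(b+1)\gamma^2+O(\gamma^3),$$

and $n_1\gamma^3=o(L)$. If $\sqrt{n_1}\,\zeta\ge(1-o(1))(1+b)\sqrt{2a}$, Markov's inequality gives

$$\Pr(E_{T,\lambda}<e^a)\le e^{ab-2b(1+b)a+b(b+1)a+o(L)}=e^{-b^2a+o(L)}.\tag{21}$$

For the first claim take $a=\ln(N|\Lambda|/\alpha)=(1+o(1))L$ and $b=\sqrt{\ln s/L}+\varepsilon$. By (20), the bound (21) applies. The probability of missing some true pair is at most $se^{-b^2a+o(L)}\le e^{-\varepsilon^2L+o(L)}$. By (a), the probability of selecting a false pair is at most $\alpha\to0$.

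For the second claim take $a=\ln\{2N|\Lambda|/(\alpha s)\}=(1+o(1))\ln(N/s)$ and $b=\varepsilon$. By (21), a proportion $1-o_P(1)$ of the true pairs have $E_T\ge2N/(\alpha s)$. When at least $s/2$ pairs do so, all of them belong to $\hat s_2$.

**Part (c).** Under the uniform prior, the probability of exact selection is maximized by least squares over sets of size $s$. Let $z_T$ be the column of the feature $\chi_T$. By Hoeffding's inequality, $z_T^\top z_{T'}/n=1\{T=T'\}+o_P(1)$ uniformly. Given the covariates, the variables $Z_T=z_T^\top\epsilon/(\sigma\sqrt n)$ are jointly normal. The Sudakov–Fernique inequality and Gaussian concentration give

$$\max_{T'\notin s_{0\mathrm I}}Z_{T'}-\min_{T\in s_{0\mathrm I}}Z_T\ge B_1-o_P(\sqrt L).$$

Replacing a true pair $T$ by a false pair $T'$ lowers the residual sum of squares once $Z_{T'}-Z_T>(1+o_P(1))\sqrt n\,\theta/\sigma$. Such a replacement exists with probability tending to one, which proves the first claim.

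If PDR $\to1$ and FDR $\to0$, there is $\eta_n\to0$ such that $\hat s$ and $s_{0\mathrm I}$ differ in at most $\eta_ns$ pairs with probability tending to one. At most $(N+1)^{\eta_ns}$ sets lie within this distance of a given set. By Fano's inequality, the mutual information between $s_{0\mathrm I}$ and the data is at least $(1-o(1))s\ln(N/s)$. Comparison with the model $f=0$ bounds this information by

$$\frac{ns\theta^2}{2\sigma^2}\le(1-\varepsilon)^2s\ln(N/s),$$

a contradiction. □
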